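# Convergence of Noisy Natural Policy Gradient with Linear Function Approximation: On-Policy Data and State Coverage Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural policy gradient (NPG) fits its update on the actions of the current policy, but needs that update to be accurate on the actions of an optimal policy. Analyses based on compatible function approximation bridge this gap by assuming action coverage or a non-degenerate Fisher matrix, by sampling off-policy, or by paying a factor exponential in the inverse temperature. We prove that Gaussian parameter noise, with covariance proportional to the inverse of the damped Fisher matrix, removes the need for all of these. For log-linear policies, the resulting entropy-regularized NPG converges *linearly* to the global optimum, up to an error floor $\tilde O\big(\kappa d\epsilon/((1-\gamma)\lambda)\big)$. Here $\kappa$ measures coverage of states only, $d$ is the dimension, $\epsilon$ is a mean-squared approximation error, and $\lambda$ is the temperature. A sample-based version that only runs its current policy has polynomial time and sample complexity. We also prove that the noiseless algorithm can be trapped forever by an exponentially small error, that isotropic noise does not repair it, and that our floor is optimal up to logarithmic factors when $\kappa=1$.

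**Keywords.** reinforcement learning, natural policy gradient, entropy regularization, parameter noise

## 1. Introduction

Policy gradient methods solve reinforcement learning problems by running a parameterized policy, estimating an ascent direction from its trajectories, and updating the parameter. Natural policy gradient (NPG) [11] preconditions the gradient by the Fisher information matrix. Its update solves a least-squares problem under the state-action distribution of the current policy. The update therefore says little about actions that this policy has nearly abandoned, and one of them may be optimal.

Entropy regularization is the usual remedy. Cayci, He and Srikant [5] asked whether it makes on-policy NPG with log-linear policies converge when only the initial *state* distribution is exploratory. They proved an $\tilde O(1/T)$ rate up to an error floor proportional to $\sqrt{\epsilon/p_{\min}}$. Here $\epsilon$ is the regression error, and $p_{\min}\ge e^{-2R/\lambda}/|\mathbb A|$ is the smallest action probability for critics of norm at most $R$. This guarantee calls for an exponentially small error, and hence exponentially many samples. Their linear rate requires, in addition, a concentrability bound along the iterates and a non-singular Fisher matrix.

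In this paper, we show that the exponential factor is real, and that one change to the algorithm removes it. The change is to add Gaussian noise that is large exactly in the directions where the Fisher information is small.

### 1.1. Main Contributions

- *Linear convergence under state coverage:* Noisy NPG converges linearly up to an error floor, and all constants are polynomial (Theorem 3.7). The bound involves no minimum action probability, relative condition number, action concentrability or Fisher eigenvalue. The number of actions enters only through $\log|\mathbb A|$.

- *Polynomial sample complexity from on-policy data:* If the soft Q-functions are linear, then $\tilde O(1/\nu)$ episodes give a $\nu$-optimal policy for the regularized problem, with polynomial dependence on the other parameters (Theorem 4.1). Each episode follows the current policy from start to finish, and only the policy parameter is kept between iterations.

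- *Necessity of the noise and of its shape:* Both algorithms of [5] stay far from optimal forever on a four-state, two-action MDP with approximation error $e^{-\Omega(R/\lambda)}$. On another family, every schedule of isotropic noise fails for exponentially long (Proposition 3.11).

- *Sharpness:* When $\kappa=1$, no algorithm with polynomially many samples improves our floor by more than logarithmic factors. An approximation assumption beyond on-policy error is also necessary (Proposition 3.12).

The proof rests on one observation. On-policy regression controls the critic error in the Fisher norm, and this is also the norm that measures how detectable a shift of our noise is. The inexact noisy update can thus be compared *in distribution* with an ideal noisy update. This change of measure over parameters replaces the change of measure over actions in earlier analyses.

### 1.2. Related Work

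*NPG with function approximation:* Agarwal et al. [1] introduced the transfer error and the Lyapunov argument that we build on, and [5] developed the entropy-regularized version. The bounds of [1] and the linear rates of [3, 24] depend on a relative condition number, which is controlled by restarting from an exploratory state-action distribution. Other analyses assume a uniformly non-degenerate Fisher matrix [8, 16]. The recent work [4] removes that assumption by drawing actions from a separate behavior policy, and gives examples in which conventional NPG becomes trapped. Polynomial guarantees were therefore available with off-policy actions. Our contribution is to obtain them without such actions.

*Learning without explicit exploration:* Li and Lan [13] treat tabular policy mirror descent under mixing assumptions. Hu, Ji and Telgarsky [10] treat linear MDPs, with MDP-dependent constants derived from a KL ball. Chen, Šiška and Szpruch [6] prove linear convergence of the exact gradient flow under realizability, at a rate governed by an initialization-dependent eigenvalue bound. Optimistic methods for linear MDPs [14, 15] need no coverage, but rely on linearity of the transitions. Trajectories of one behavior policy are statistically sufficient under all-policy coverage and realizability [21], through a method that is not computationally efficient.

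*Parameter noise:* Perturbing policy parameters is an established exploration heuristic [19]. Fisher-shaped noise appears in Riemannian Langevin sampling [9] and in noisy natural gradient [25]. Randomized least squares [2, 18] uses a similar covariance to produce optimistic value estimates. We do not claim the form of the noise as new. To our knowledge, its use to obtain global convergence of on-policy NPG without action coverage is new.

### 1.3. Notation

For a positive semidefinite matrix $\Lambda$, we write $\|x\|_\Lambda^2=x^\top\Lambda x$. The entropy of a distribution $P$ is $h(P)$, and $\mathcal D_{\mathsf{KL}}$ is the Kullback–Leibler divergence. The coordinate vectors are $\mathbf e_i$. The notation $\tilde O$ hides logarithmic factors.

## 2. System Model and Algorithms

### 2.1. Markov Decision Processes

We consider a finite MDP $(\mathbb S,\mathbb A,\mathcal P,r,\gamma)$ with $|\mathbb A|\ge2$, rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. For a stationary policy $\pi$ and a temperature $\lambda>0$, let

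$$
V_\lambda^\pi(s)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^k\big(r(s_k,a_k)+\lambda h(\pi(\cdot|s_k))\big)\,\Big|\,s_0=s\Big],
$$

$$
Q_\lambda^\pi(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V_\lambda^\pi(s').
$$

Both take values in $[0,\bar V]$, where $\bar V=(1+\lambda\log|\mathbb A|)/(1-\gamma)$. Note that $\lambda\le\frac32\bar V$. We write $V_\lambda^\pi(\mu)=\mathbb E_{s\sim\mu}V_\lambda^\pi(s)$. The visitation distributions are

$$
d^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P_\pi(s_k=s\mid s_0\sim\mu),\qquad (d^\pi\circ\pi)(s,a)=d^\pi(s)\pi(a|s).
$$

**Policy parameterization:** Given features $\phi_{s,a}\in\mathbb R^d$ with $\|\phi_{s,a}\|_2\le1$, let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi_{s,a})$.

**Objective:** Unless stated otherwise, $\pi^*$ is the optimal policy of the regularized MDP among *all* stationary policies. The optimality gap is $\Delta(\theta)=V_\lambda^{\pi^*}(\mu)-V_\lambda^{\pi_\theta}(\mu)$, and we write $\Delta_t=\Delta(\theta_t)$.

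### 2.2. Compatible Function Approximation

Define the score, the Fisher matrix and the centered soft Q-function by

$$
\psi_\theta(s,a)=\phi_{s,a}-\mathbb E_{a'\sim\pi_\theta(\cdot|s)}\phi_{s,a'},\qquad G_\theta=\mathbb E_{d^{\pi_\theta}\circ\pi_\theta}[\psi_\theta\psi_\theta^\top],
$$

$$
\Xi_\theta(s,a)=Q_\lambda^{\pi_\theta}(s,a)-\mathbb E_{a'\sim\pi_\theta(\cdot|s)}Q_\lambda^{\pi_\theta}(s,a').
$$

The on-policy regression loss is

$$
\bar L(w,\theta)=\mathbb E_{d^{\pi_\theta}\circ\pi_\theta}\big[(w^\top\psi_\theta-\Xi_\theta)^2\big].
$$

Entropy-regularized NPG [5] starts from $\theta_0=0$ and iterates

$$
\theta_{t+1}=(1-\eta_t\lambda)\theta_t+\eta_tw_t,\qquad w_t\in\arg\min_{\|w\|_2\le R}\bar L(w,\theta_t).\tag{2.1}
$$

Its two versions use $\eta_t=1/(\lambda(t+1))$ with finite $R$, and a constant step-size with $R=\infty$.

### 2.3. Noisy Entropy-Regularized NPG

> **Algorithm 1: Noisy entropy-regularized NPG**
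>
> Inputs: step-size $\eta$, noise level $\tau$, damping $\rho$.
>
> Initialization: $\theta_0=0$.
>
> For $t=0,1,\dots$
> 1. Obtain a critic $w_t$ and an estimate $\Lambda_t$ of $G_{\theta_t}+\rho I$.
> 2. Draw $\xi_t\sim\mathcal N(0,I_d)$, independently of everything so far.
> 3. Set $\theta_{t+1}=(1-\eta\lambda)\theta_t+\eta w_t+\sqrt{\eta\tau}\,\Lambda_t^{-1/2}\xi_t$.

In the exact version, $\Lambda_t=G_{\theta_t}+\rho I$. The critic $w_t$ is either that of (2.1) or the *ridge critic*, which minimizes $\bar L(w,\theta_t)+\rho\|w\|_2^2$. Section 4 gives the sample-based version.

**Remark 2.1 (Langevin interpretation).** The policy gradient theorem gives $(1-\gamma)\nabla_\theta V_\lambda^{\pi_\theta}(\mu)=\mathbb E_{d^{\pi_\theta}\circ\pi_\theta}[\psi_\theta\Xi_\theta]-\lambda G_\theta\theta$. With the ridge critic, the update is therefore

$$
\theta_{t+1}=\theta_t+\eta\Lambda_t^{-1}\big[(1-\gamma)\nabla_\theta V_\lambda^{\pi_{\theta_t}}(\mu)-\lambda\rho\theta_t\big]+\sqrt{\eta\tau}\,\Lambda_t^{-1/2}\xi_t.
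$$

This is a preconditioned Langevin step without the correction term used in sampling [9]. It accesses the MDP only through the gradient and the Fisher matrix. Intuitively, the parameter moves quickly in directions where the policy is nearly deterministic, and slows down once an abandoned action reappears.

## 3. Main Results

### 3.1. Linear Convergence of Noisy NPG

**Assumption 3.1 (State coverage).** We have $\kappa:=\sup_\pi\|d^{\pi^*}/d^\pi\|_\infty<\infty$, where the supremum is over stationary policies.

Since $d^\pi\ge(1-\gamma)\mu$, we have $1\le\kappa\le\|d^{\pi^*}/\mu\|_\infty/(1-\gamma)$. Thus the condition on the initial distribution used in [5] suffices.

**Assumption 3.2 (Function approximation).** There are $R\ge\bar V$ and $\epsilon_{\rm approx}\ge0$ with the following property. For every $\theta$, there is $w_\theta$ with $\|w_\theta\|_2\le R$ such that $\mathsf{err}_\theta=w_\theta^\top\psi_\theta-\Xi_\theta$ satisfies

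$$
\mathbb E_{d^{\pi_\theta}\circ\pi_\theta}[\mathsf{err}_\theta^2]\le\epsilon_{\rm approx},\qquad \mathbb E_{d^{\pi^*}\circ\pi^*}[\mathsf{err}_\theta^2]\le\epsilon_{\rm approx}.
$$

We fix a measurable choice of $w_\theta$, such as the one of least norm. If the soft Q-functions are linear in the features up to a function of the state, with weights of norm at most $R$, then $\epsilon_{\rm approx}=0$.

The second inequality is a transfer condition in the sense of [1]. It is absent from [5], and Proposition 3.12(b) shows that it cannot be dropped. It only asks that *some* vector fit both distributions. The critic that the algorithm computes may be very inaccurate under $\pi^*$.

Fix $\epsilon\in(0,R^2]$ with $\epsilon\ge\epsilon_{\rm approx}$. Throughout, we use

$$
\ell=\max\Big\{2,\log\frac{\lambda R}{\epsilon}\Big\},\quad \rho=\frac{\epsilon}{R^2},\quad \tau=\frac{32\ell\epsilon}{\lambda},\quad \eta=\min\Big\{\frac{\lambda}{192\ell R^2},\frac1{12\kappa\bar V}\Big\}.\tag{3.1}
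$$

**Definition 3.3.** The pair $(w_t,\Lambda_t)$ is *accurate* if

$$
\Lambda_t\succeq\rho I,\qquad \operatorname{tr}(\Lambda_t^{-1}G_{\theta_t})\le2d,\qquad \|w_t-w_{\theta_t}\|_{\Lambda_t}^2\le8\epsilon.
$$

**Lemma 3.4 (On-policy regression is accurate).** *Under Assumption 3.2, let $\Lambda_t=G_{\theta_t}+\rho I$. The pair $(w_t,\Lambda_t)$ is accurate for the ridge critic. It is also accurate for every $w_t$ with $\|w_t\|_2\le R$ and $\bar L(w_t,\theta_t)\le\epsilon$, including the critic in (2.1).*

*Proof.* The first two conditions are immediate. The ridge objective $J$ is a nonnegative quadratic with Hessian $2\Lambda_t$, so its minimizer satisfies $\|w_t-w_{\theta_t}\|^2_{\Lambda_t}=J(w_{\theta_t})-J(w_t)\le2\epsilon$. In the other case, the triangle inequality gives $\|w_t-w_{\theta_t}\|^2_{G_{\theta_t}}\le4\epsilon$ and $\rho\|w_t-w_{\theta_t}\|_2^2\le4\epsilon$. ∎

Following [1, 5], we use the Lyapunov function

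$$
\Phi(\theta)=\mathbb E_{s\sim d^{\pi^*}}\mathcal D_{\mathsf{KL}}\big(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).
$$

We first study an *ideal* step, which uses the unknown vector $w_\theta$. Let

$$
U_\theta(s)=\lambda\log\sum_a e^{Q_\lambda^{\pi_\theta}(s,a)/\lambda},\qquad \Gamma(\theta)=\mathbb E_{s\sim d^{\pi^*}}\big[U_\theta(s)-V_\lambda^{\pi_\theta}(s)\big].
$$

**Lemma 3.5 (Lyapunov drift of the ideal step).** *Let $\pi^*$ be any stationary policy for which Assumptions 3.1–3.2 hold. For $\Lambda\succeq\rho I$ and $\xi\sim\mathcal N(0,I_d)$, let $\theta^\circ=(1-\eta\lambda)\theta+\eta w_\theta+\sqrt{\eta\tau}\Lambda^{-1/2}\xi$. Then*

$$
\mathbb E\Phi(\theta^\circ)\le\Big(1-\frac{\eta\lambda}2\Big)\Phi(\theta)-\eta(1-\gamma)\Delta(\theta)+6\eta^2\bar V\,\Gamma(\theta)+\eta\kappa\Big(\frac{3\epsilon}\lambda+\tau\operatorname{tr}(\Lambda^{-1}G_\theta)\Big).
$$

The proof is in Appendix A. Although the noise is large in some directions, its cost is only of order $\eta\kappa\tau d$. The reason is that the Hessian of $\Phi$ is at most $\kappa G_\theta$, which requires coverage of states only.

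The next lemma transfers bounds from the ideal step to the actual one. It is the Gaussian case of Wang's Harnack inequality [23], and it also underlies Rényi differential privacy [17].

**Lemma 3.6 (Gaussian shift).** *Let $Z\sim\mathcal N(0,S)$ with $S\succ0$, and let $p=1-1/\ell$. For every $u\in\mathbb R^d$ and measurable $f\ge0$,*

$$
\mathbb E\big[f(Z+u)^p\big]\le\Big(e^{\ell\|u\|_{S^{-1}}^2/2}\,\mathbb Ef(Z)\Big)^p.
$$

*Proof.* Put $k=\|u\|^2_{S^{-1}}$ and $L=\exp(u^\top S^{-1}Z-k/2)$. The left side equals $\mathbb E[f(Z)^pL]$. By Hölder's inequality, it is at most $(\mathbb Ef(Z))^p(\mathbb EL^\ell)^{1/\ell}$. Finally, $(\mathbb EL^\ell)^{1/\ell}=e^{(\ell-1)k/2}=e^{p\ell k/2}$. ∎

The lemma needs $p<1$, so we track a concave power of $\Phi$. The critic error then costs a factor $e^{\eta\lambda/8}$ per step, which is absorbed by the contraction that entropy regularization provides.

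**Theorem 3.7 (Convergence of noisy entropy-regularized NPG).** *Under Assumptions 3.1–3.2, run Algorithm 1 with the parameters (3.1) and with accurate pairs $(w_t,\Lambda_t)$, which may depend arbitrarily on the past. Let*

$$
\mathcal E_T=\frac{2\lambda\log|\mathbb A|}{1-\gamma}\,e^{-\eta\lambda T/8}+\frac{1200\,\kappa d\ell\epsilon}{(1-\gamma)\lambda}.
$$

*Then, for every integer $T\ge8/(\eta\lambda)$,*

$$
\frac1T\sum_{t=T}^{2T-1}\mathbb E\Delta_t\le\mathcal E_T\qquad\text{and}\qquad \mathbb E\Delta_T\le\frac{3\mathcal E_T}{\eta\lambda}.
$$

The proof of Theorem 3.7 is in Appendix A.

**Remark 3.8 (Rate and error floor).** The floor is reached after $\tilde O(R^2/\lambda^2+\kappa\bar V/\lambda)$ iterations. Up to the logarithm $\ell$, it is linear in $\epsilon$, whereas the floor in [5] scales as $\sqrt{\epsilon/p_{\min}}$. The Fisher matrix may be singular at every iterate. The proof uses $d$ only through the trace in Definition 3.3. In the exact version, $d$ can therefore be replaced by the effective dimension $\max\{1,\sup_\theta\operatorname{tr}((G_\theta+\rho I)^{-1}G_\theta)\}$.

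The same algorithm solves the unregularized problem, whose value function we denote by $V_0^\pi$.

**Corollary 3.9 (Unregularized MDP).** *Suppose instead that Assumptions 3.1–3.2 hold for an optimal policy $\pi^*$ of the unregularized MDP. Under the other conditions of Theorem 3.7,*

$$
\frac1T\sum_{t=T}^{2T-1}\mathbb E\big[V_0^{\pi^*}(\mu)-V_0^{\pi_{\theta_t}}(\mu)\big]\le\frac1{1-\gamma}\Big(19\lambda\log|\mathbb A|+\frac{600\,\kappa d\ell\epsilon}{\lambda}\Big).
$$

**Remark 3.10 (Linear unregularized Q-functions).** Suppose only that the functions $Q_0^{\pi_\theta}$ are linear, with weights of norm at most $R$. Since $0\le Q_\lambda^\pi-Q_0^\pi\le\lambda\log|\mathbb A|/(1-\gamma)$, Assumption 3.2 holds with $\epsilon_{\rm approx}=(\lambda\log|\mathbb A|/(1-\gamma))^2$. With $\epsilon=\epsilon_{\rm approx}$, the bound of Corollary 3.9 is $\tilde O(\kappa d\lambda/(1-\gamma)^3)$. Any accuracy is thus reached in polynomially many iterations.

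### 3.2. Necessity of Fisher-Shaped Noise

Theorem 3.7 fails if the noise is removed or made isotropic, even when the regression is solved exactly.

**Proposition 3.11.**

*(a) (No noise.) Let $H=1/(1-\gamma)\ge300$ and $\lambda\le1/10$. There is an MDP with four states, two actions, $d=2$ and uniform $\mu$ that satisfies Assumption 3.2 with $R=2H$ and $\epsilon_{\rm approx}=9H^2e^{-H/15}$. For all step-sizes $\eta_t\in(0,1/\lambda]$, the iteration (2.1), with or without the norm constraint, has $\Delta_t\ge H/25$ for every $t$.*

*(b) (Isotropic noise.) Let $d\ge1$, $m\ge1000$, $|\mathbb A|=2m+1$ and $\lambda\le1/(4\log|\mathbb A|)$. There is an MDP with $\kappa=1$, $R=\max\{2\sqrt d,\bar V\}$ and $\epsilon_{\rm approx}=90/m$ with the following property. Add independent noise $\mathcal N(0,\sigma_t^2I_d)$ to (2.1), for any deterministic $\sigma_t\ge0$ and $\eta_t\in(0,1/\lambda]$. Then, with probability at least $1-Te^{-d/8}$,*

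$$
\min_{t<T}\Delta_t\ge\frac1{8(1-\gamma)}.
$$

With $\lambda=1/10$, part (a) shows that (2.1) can amplify errors by a factor $e^{\Omega(R/\lambda)}$. On the same MDP, Algorithm 1 reaches a gap of $\operatorname{poly}(H)e^{-H/15}$ in $\operatorname{poly}(H)$ iterations. Taking $m=2^d$ and $\lambda=1/(4\log|\mathbb A|)$ in part (b) gives an exponential separation between the two shapes of noise.

### 3.3. Sharpness of the Error Floor

The following bounds apply to every algorithm that knows the features, samples transitions at state-action pairs of its choice, and outputs a stationary policy.

**Proposition 3.12.**

*(a) (The floor.) Let $N\ge8$, $\lambda\le1/(4\log N)$ and $0<\epsilon\le256\lambda^2\log^3N/d$. Every algorithm that observes at most $N/8$ transitions has expected gap at least*

$$
\frac{d\epsilon}{128(1-\gamma)\lambda\log^2N}
$$

*on some MDP with $\kappa=1$, $|\mathbb A|=N$, $R=\bar V$ and $\epsilon_{\rm approx}\le\epsilon$.*

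*(b) (The transfer condition.) For $d\ge3$, there is a family of single-state MDPs with $\log|\mathbb A|=O(d)$ and*

$$
\sup_\theta\ \min_{\|w\|_2\le2d^{3/2}}\bar L(w,\theta)\le32d^22^{-d}
$$

*with the following property. If $\lambda\le1/(4\log|\mathbb A|)$, every algorithm that observes at most $2^d/8$ transitions has expected gap at least $1/(2(1-\gamma))$ on some member. This holds even when the gap is measured against $\sup_\theta V_\lambda^{\pi_\theta}(\mu)$.*

Part (a) adapts the construction with nearly orthogonal features of [7, 12] to the regularized objective. Both propositions are proved in Appendix B.

## 4. Sample-Based Noisy NPG

We now implement Algorithm 1 with trajectories of the current policy alone. Fix $\delta\in(0,1/2)$, and let

$$
n=\Big\lceil\frac{400R^2d\log(2d/\delta)}{\epsilon}\Big\rceil,\qquad K=\Big\lceil\frac{\log(4R/\sqrt\epsilon)}{1-\gamma}\Big\rceil.
$$

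**Sampling:** At iteration $t$, run $n$ independent episodes of $\pi_{\theta_t}$ from $\mu$. In episode $i$, draw an independent time $j\ge0$ with probability $(1-\gamma)\gamma^j$. Record $\psi_i=\psi_{\theta_t}(s_j,a_j)$ and

$$
\widehat Q_i=r(s_j,a_j)+\sum_{k=1}^K\gamma^k\Big(r(s_{j+k},a_{j+k})+\lambda h(\pi_{\theta_t}(\cdot|s_{j+k}))\Big).
$$

**Critic:** Set

$$
\Lambda_t=\frac1n\sum_{i=1}^n\psi_i\psi_i^\top+\rho I,\qquad w_t=\Lambda_t^{-1}\,\frac1n\sum_{i=1}^n\psi_i\widehat Q_i.\tag{4.1}
$$

**Theorem 4.1 (Convergence of sample-based noisy NPG).** *Under Assumptions 3.1–3.2, Algorithm 1 with (3.1) and (4.1) satisfies, for $T\ge8/(\eta\lambda)$,*

$$
\frac1T\sum_{t=T}^{2T-1}\mathbb E\Delta_t\le\mathcal E_T+4T\delta\bar V.
$$

*In particular, let $\lambda,\nu\in(0,1]$. With suitable $\epsilon$, $T$ and $\delta$, an iterate drawn uniformly from $T\le t<2T$ has expected gap at most $\nu+\tilde O\big(\kappa d\,\epsilon_{\rm approx}/((1-\gamma)\lambda)\big)$ after*

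$$
\tilde O\Big(\frac{\kappa d^2R^3(R+\kappa\lambda)}{(1-\gamma)\lambda^3\,\nu}\Big)
$$

*episodes, each of expected length $\tilde O(1/(1-\gamma))$.*

The proof is in Appendix C.

**Remark 4.2 (Computation and the unregularized problem).** Each iteration requires softmax evaluations at the visited states and $O(nd^2+d^3)$ further operations. Corollary 3.9 also holds for (4.1), with the same additional term $4T\delta\bar V$. Under realizability, taking $\lambda$ proportional to $\nu$ up to logarithms gives $\tilde O(\nu^{-4})$ episodes for the unregularized problem. We do not claim that this exponent is optimal.

## 5. Conclusion and Future Work

We showed that entropy regularization alone does not protect on-policy NPG from exponential amplification of errors, and that adding Fisher-shaped parameter noise does. Under state coverage, the noisy method converges linearly, has a polynomial error floor, and learns in polynomial time from its own trajectories.

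Two questions remain open. The first is whether reusing samples can reduce the dependence on $1/\lambda$. The second concerns nonlinear policy classes, where the Hessian of $\Phi$ has an additional term that the Fisher matrix does not control.

## Appendix A. Convergence Analysis of Noisy NPG

Write $\alpha=\eta\lambda$. From (3.1) and $\lambda\le\frac32R$, we have

$$
\alpha\le\frac1{100},\qquad 9\eta R\le1,\qquad 6\eta\tau\le\rho.\tag{A.1}
$$

For a policy $\pi$ with full support, let $A^\pi=Q_\lambda^\pi-\lambda\log\pi-V_\lambda^\pi$. This function has mean zero under $\pi(\cdot|s)$. For every stationary $\pi'$, the performance difference identity states that

$$
(1-\gamma)\big(V_\lambda^{\pi'}(\mu)-V_\lambda^\pi(\mu)\big)=\mathbb E_{d^{\pi'}\circ\pi'}\Big[A^\pi-\lambda\log\frac{\pi'}\pi\Big].\tag{A.2}
$$

Indeed, the integrand is $(r-\lambda\log\pi')+(\gamma\mathcal PV_\lambda^\pi-V_\lambda^\pi)$. The two terms have means $(1-\gamma)V_\lambda^{\pi'}(\mu)$ and $-(1-\gamma)V_\lambda^\pi(\mu)$.

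### A.1. Proof of Lemma 3.5

We drop the subscript $\theta$ and write $\pi=\pi_\theta$, $A=A^\pi$, $V=V^\pi_\lambda$ and $Q=Q_\lambda^\pi$. The symbol $\mathbb E_\pi$ denotes expectation over $a\sim\pi(\cdot|s)$ at a fixed state.

Since $\theta^\top\psi=\log\pi+h(\pi)$, we have $(w_\theta-\lambda\theta)^\top\psi=A+\mathsf{err}$. Hence $\pi_{\theta^\circ}\propto\pi e^Y$, where

$$
Y=\eta A+\eta\,\mathsf{err}+\sqrt{\eta\tau}\,\xi^\top\Lambda^{-1/2}\psi.
$$

It follows that

$$
\Phi(\theta^\circ)-\Phi(\theta)=-\mathbb E_{d^{\pi^*}\circ\pi^*}Y+\mathbb E_{d^{\pi^*}}\log\mathbb E_\pi e^Y.\tag{A.3}
$$

**Step 1: The linear term.** The noise has mean zero. By (A.2), $\mathbb E_{d^{\pi^*}\circ\pi^*}A=(1-\gamma)\Delta+\lambda\Phi$. Since $\mathbb E_\pi\mathsf{err}=0$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\big|\mathbb E_{d^{\pi^*}\circ\pi^*}\mathsf{err}\big|
&=\Big|\mathbb E_{d^{\pi^*}}\sum_a(\sqrt{\pi^*}-\sqrt\pi)(\sqrt{\pi^*}+\sqrt\pi)\,\mathsf{err}\Big|\\
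&\le\sqrt\Phi\,\sqrt{2(1+\kappa)\epsilon}\ \le\ \frac{\lambda\Phi}2+\frac{2\kappa\epsilon}\lambda.
\end{aligned}
$$

Here we used $\sum_a(\sqrt{\pi^*}-\sqrt\pi)^2\le\mathcal D_{\mathsf{KL}}(\pi^*\|\pi)$, the bound $d^{\pi^*}\le\kappa d^\pi$, and Assumption 3.2.

**Step 2: Splitting the logarithmic term.** Let $q=\eta\tau\|\psi\|^2_{\Lambda^{-1}}$. Jensen's inequality over $\xi$, followed by Hölder's inequality, gives

$$
\begin{aligned}
\mathbb E_\xi\log\mathbb E_\pi e^Y&\le\log\mathbb E_\pi e^{\eta A+\eta\,\mathsf{err}+q/2}\\
&\le\tfrac13\log\mathbb E_\pi e^{3\eta A}+\tfrac13\log\mathbb E_\pi e^{3\eta\,\mathsf{err}}+\tfrac13\log\mathbb E_\pi e^{3q/2}.
\end{aligned}
$$

We have $\|\psi\|_2\le2$ and $|\mathsf{err}|\le3R$. By (A.1), $|3\eta\,\mathsf{err}|\le1$ and $0\le3q/2\le1$. Use $e^z\le1+z+z^2$ on $[-1,1]$ and $e^z\le1+2z$ on $[0,1]$. The last two terms are then at most $3\eta^2\mathbb E_\pi\mathsf{err}^2+\mathbb E_\pi q$. Averaging over $d^{\pi^*}\le\kappa d^\pi$ and using $3\alpha\le1$, they contribute at most

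$$
\eta\kappa\epsilon/\lambda+\eta\kappa\tau\operatorname{tr}(\Lambda^{-1}G).
$$

**Step 3: The advantage term.** Let $\pi^+=e^{(Q-U)/\lambda}$ be the soft greedy policy, and put $x=\log(\pi^+/\pi)$. Then

$$
A=\lambda x+U-V,\qquad U-V=-\lambda\mathbb E_\pi x\ge0.\tag{A.4}
$$

Moreover, $U\le1+\gamma\bar V+\lambda\log|\mathbb A|=\bar V$, so $x\ge-\bar V/\lambda$.

Let $f(z)=e^z-1-z$ and $b=3\alpha\le1$. For $z\ge0$, the power series gives $f(bz)\le b^2f(z)$. For $z\le0$, we have $f(bz)\le b^2z^2/2$ and $f(z)\ge z^2/(2+|z|)$. The last inequality is equivalent to $\tanh(|z|/2)\le|z|/2$. In both cases,

$$
f(bx)\le b^2\Big(1+\frac{\bar V}{2\lambda}\Big)f(x)\le\frac{2b^2\bar V}\lambda f(x).
$$

Since $\mathbb E_\pi e^x=1$, we have $\mathbb E_\pi f(x)=(U-V)/\lambda$. Therefore

$$
\tfrac13\log\mathbb E_\pi e^{3\eta A}=\tfrac13\big(\log\mathbb E_\pi e^{bx}-b\,\mathbb E_\pi x\big)\le\tfrac13\mathbb E_\pi f(bx)\le6\eta^2\bar V(U-V).
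$$

Substituting the three steps into (A.3) proves the lemma. ∎

### A.2. From the Ideal Step to the Algorithm

Let $F=66\kappa d\ell\epsilon/\lambda$. For an accurate pair, the last term in Lemma 3.5 is at most $\eta F$.

Let $\mathbb E_t$ denote expectation over $\xi_t$, given the past and $(w_t,\Lambda_t)$. Let $\theta_t^\circ$ be the ideal step from $\theta_t$ with matrix $\Lambda_t$ and noise $\xi_t$.

**Lemma A.1.** *Suppose that all pairs are accurate. Suppose also that a constant $B\ge F$ and a function $g:\mathbb R^d\to[0,R]$ satisfy*

$$
\mathbb E_t\Phi(\theta_t^\circ)\le(1-\alpha/2)\Phi(\theta_t)-\eta g(\theta_t)+\eta B\quad\text{for all }t.\tag{A.5}
$$

*Let $D_T=9B+\lambda\log|\mathbb A|\,e^{-\alpha T/8}$. Then, for $T\ge8/\alpha$,*

$$
\frac1T\sum_{t=T}^{2T-1}\mathbb Eg(\theta_t)\le D_T,\qquad \mathbb Eg(\theta_T)\le\frac{3D_T}\alpha.
$$

*Proof.* Define $X(\theta)=1+\lambda\Phi(\theta)/B$. Write $X_t=X(\theta_t)$, $g_t=g(\theta_t)$ and $W_t=X_t^p$, where $p=1-1/\ell\ge1/2$.

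**Step 1: Change of measure.** By (A.5),

$$
\mathbb E_tX(\theta_t^\circ)\le X_t-\alpha\Big(\frac{X_t}2+\frac{g_t}B-\frac32\Big)\le(1+\alpha)X_t.
$$

We have $\theta_{t+1}=\theta_t^\circ+u$, where $u=\eta(w_t-w_{\theta_t})$. The noise has covariance $S=\eta\tau\Lambda_t^{-1}$, so

$$
\|u\|^2_{S^{-1}}=\frac\eta\tau\|w_t-w_{\theta_t}\|^2_{\Lambda_t}\le\frac{8\eta\epsilon}\tau=\frac\alpha{4\ell}.
$$

By (A.1), $(e^{\alpha/8}-1)(1+\alpha)\le\alpha/6$. Lemma 3.6 now gives

$$
\mathbb E_tW_{t+1}\le\big(e^{\alpha/8}\,\mathbb E_tX(\theta_t^\circ)\big)^p\le\Big(X_t-\alpha\Big(\frac{X_t}3+\frac{g_t}B-\frac32\Big)\Big)^p.
$$

We bound $z\mapsto z^p$ by its tangent at $X_t\ge1$ and obtain

$$
\mathbb E_tW_{t+1}\le W_t-p\alpha\Big(\frac{W_t}3+X_t^{-1/\ell}\,\frac{g_t}B-\frac32\Big).
$$

**Step 2: Removing the weight $X_t^{-1/\ell}$.** The choice of $\ell$ gives $g_t/B\le\lambda R/(132\epsilon)\le e^\ell/12$. If $X_t\le e^\ell$, then $X_t^{-1/\ell}g_t/B\ge g_t/(3B)$. Otherwise, $W_t/12\ge e^{\ell-1}/12\ge g_t/(3B)$. In both cases, with $\beta=p\alpha/4\ge\alpha/8$,

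$$
\mathbb E_tW_{t+1}\le(1-\beta)W_t-\frac{4\beta}{3B}g_t+6\beta.\tag{A.6}
$$

**Step 3: Solving the recursion.** Since $\Phi(0)\le\log|\mathbb A|$, we have $W_0\le1+\lambda\log|\mathbb A|/B$. Dropping $g_t\ge0$ from (A.6) and iterating yields

$$
\mathbb EW_T\le6+e^{-\alpha T/8}\,\lambda\log|\mathbb A|/B.
$$

Now sum (A.6) over $T\le t<2T$ and use $\beta T\ge1$. This gives

$$
\frac1T\sum_{t=T}^{2T-1}\mathbb Eg_t\le\frac{3B}4\big(6+\mathbb EW_T\big)\le D_T.
$$

For the last iterate, (A.5) and $\Phi\ge0$ imply $g_T/B\le(X_T-1)/\alpha+1\le X_T/\alpha$. Together with $g_T/B\le e^\ell$, this gives

$$
\alpha g_T/B\le\min\{X_T,e^\ell\}\le X_T^p\,(e^\ell)^{1/\ell}\le3W_T.
$$

Taking expectations completes the proof. ∎

### A.3. Proofs of Theorem 3.7 and Corollary 3.9

*Proof of Theorem 3.7.* Apply (A.2) with $\pi'=\pi^+$. By (A.4) and the optimality of $\pi^*$,

$$
\mathbb E_{d^{\pi^+}}[U_\theta-V_\lambda^{\pi_\theta}]=(1-\gamma)\big(V_\lambda^{\pi^+}(\mu)-V_\lambda^{\pi_\theta}(\mu)\big)\le(1-\gamma)\Delta(\theta).
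$$

The integrand is nonnegative, so $\Gamma\le\kappa(1-\gamma)\Delta$. Since $12\eta\kappa\bar V\le1$, Lemma 3.5 gives (A.5) with $g=(1-\gamma)\Delta/2$ and $B=F$. The theorem follows from Lemma A.1, because $18\cdot66\le1200$. ∎

*Proof of Corollary 3.9.* Let $g(\theta)=(1-\gamma)(V_0^{\pi^*}(\mu)-V_0^{\pi_\theta}(\mu))\in[0,1]$. Then $(1-\gamma)\Delta\ge g-\lambda\log|\mathbb A|$. Also $\Gamma\le\bar V$, so $6\eta\bar V\Gamma\le\lambda/64\le\lambda\log|\mathbb A|$. Lemma 3.5 thus gives (A.5) with $B=F+2\lambda\log|\mathbb A|$, and Lemma A.1 applies. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. Proof of Proposition 3.11(a)

Let $c=e^{-H/30}$, so that $cH\le0.03$. The actions are $0$ and $1$. The states are as follows.

- At $o$, the reward is $0$. Action $1$ leads to $b$, and action $0$ leads to $u$.
- At $b$, action $1$ pays $1$ and stays at $b$. Action $0$ pays $0$ and leads to $z$.
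- The state $u$ is absorbing and pays $1/2$.
- The state $z$ is absorbing. It pays $cH$ for action $0$, and $0$ for action $1$.

The nonzero features are $\phi_{o,1}=(1,0)$, $\phi_{b,1}=(0,1)$ and $\phi_{z,1}=(c,0)$. Write $\theta=(x,y)$, $V=V_\lambda^{\pi_\theta}$ and $D_s=Q_\lambda^{\pi_\theta}(s,1)-Q_\lambda^{\pi_\theta}(s,0)$. The entropy bonus is at most $0.07$ per step, so $|D_s|\le1.07H$.

Since $D_z=-cH$, the vector $(D_o,D_b)$ has a residual only at $z$, of size at most $3cH$. This verifies Assumption 3.2. The regression loss is

$$
\bar L(w,\theta)=\sum_sd^{\pi_\theta}(s)\,\pi_\theta(0|s)\pi_\theta(1|s)\,(w^\top\phi_{s,1}-D_s)^2.
$$

Its minimizer has second coordinate $D_b$. Its first coordinate is the weighted average of $D_o$ and $-H$, with weights $\omega_o=d^{\pi_\theta}(o)\varsigma'(x)$ and $\omega_z=d^{\pi_\theta}(z)c^2\varsigma'(cx)$, where $\varsigma$ is the logistic function. The constraint $\|w\|_2\le2H$ is therefore inactive. We bound the minimizer in two regions.

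*Region $y\le1$.* Here $\varsigma(y)\le0.732$, and the Bellman equation at $b$ gives

$$
V(b)-V(z)\le\frac{\varsigma(y)+0.07}{1-\varsigma(y)}\le3.
$$

Also $V(z)\le0.1H$ and $V(u)\ge H/2$. Hence $D_b\le4$ and $D_o\le\gamma(3-0.4H)\le-H/3$. The minimizer is thus at most $(-H/3,4)$ coordinatewise.

*Region $x\le-H/12$.* Here $\omega_o\le e^x/(4H)$ and $\omega_z\ge c^2e^{cx}/16$. Since $(1-c)/12\ge1/15$, we get $\omega_o/\omega_z\le4/H$. The first coordinate of the minimizer is again at most $-H/3$.

Define $m_0=0$ and $m_{t+1}=(1-\eta_t\lambda)m_t+\eta_t$. This sequence is at most $1/\lambda$ and nondecreasing. We claim that $x_t\le-Hm_t/3$ for all $t$, and that $y_t\le4m_t$ as long as $m_t\le1/4$. This follows by induction: if $m_t\le1/4$, then $\theta_t$ lies in the first region, and otherwise it lies in the second.

In particular, $\pi_{\theta_t}(1|o)\le1/2$ for all $t$, so

$$
V_\lambda^{\pi_{\theta_t}}(o)\le0.07+\gamma H\,\frac{1.07+0.57}2.
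$$

Always taking action $1$ earns $\gamma H$ from $o$. The gaps at the other states are nonnegative, so $\Delta_t\ge(0.18\gamma H-0.07)/4\ge H/25$. ∎

### B.2. Proof of Proposition 3.11(b)

Let $c=\sqrt{10/m}\le0.1$. There are $d$ absorbing states, and $\mu$ is uniform. State $i$ has three groups of actions:

- one action with feature $\mathbf e_i$ and reward $1$;
- $m$ actions with feature $0$ and reward $0$;
- $m$ actions with feature $-c\mathbf e_i$ and reward $2c$.

The all-ones vector has residual at most $3c$, which gives $\epsilon_{\rm approx}=90/m$.

The regression decouples over coordinates. Its solution $w_i$ is a weighted average of the slopes between pairs of groups, which are $1$, $(1-2c)/(1+c)$ and $-2$. The weight of a pair is the product of its two probabilities and its squared feature difference. Thus $w_i\in[-2,1]$, and the norm constraint is inactive.

If $\theta_i\le0$, the unnormalized probabilities of the groups are $e^{\theta_i}\le1$, $m$, and $P=me^{-c\theta_i}\ge m$. The slope $-2$ has weight $mPc^2=10P$, and the other two have total weight at most $3P$. Hence $w_i\le-1$. In all cases, $w_i\le\operatorname{sign}(\theta_i)$, with $\operatorname{sign}(0)=0$.

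Let $\tilde\theta_t$ follow the same iteration with the same noise, but with $w_i$ replaced by $\operatorname{sign}(\tilde\theta_{t,i})$. The map $z\mapsto(1-\eta_t\lambda)z+\eta_t\operatorname{sign}(z)$ is nondecreasing and odd. By monotonicity, $\theta_t\le\tilde\theta_t$ coordinatewise. The coordinates of $\tilde\theta_t$ are independent, and by oddness they are symmetric.

By Hoeffding's inequality, at least $d/4$ coordinates of $\theta_t$ are nonpositive with probability at least $1-e^{-d/8}$. At each such state, the regularized reward per step is at most $1/m+2c+\lambda\log|\mathbb A|\le1/2$, while the optimum is at least $1$. A union bound over $t<T$ completes the proof. ∎

### B.3. Proof of Proposition 3.12

Both parts use the following fact. Suppose that the only nonzero reward belongs to one of $N\ge8$ candidate actions at a known state, chosen uniformly at random. If an algorithm observes at most $N/8$ transitions, its output plays that action with expected probability at most $1/8+1/N\le1/4$. To see this, couple the algorithm with its run on zero rewards. The two runs differ with probability at most $1/8$, and the output of the second is independent of the rewarded action.

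*Part (a).* By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_N\in\{\pm d^{-1/2}\}^d$ with $|v_i^\top v_j|\le c:=2\sqrt{\log N/d}$ for $i\ne j$. Let $b=4\lambda\log N\le1$ and $q=d\epsilon/(256\lambda^2\log^3N)\le1$.

Take two absorbing states. The first has initial mass $q$ and features $v_a$, and it pays $b$ for one hidden action $i$. All other features and rewards are zero. The vector $bv_i$ has residual at most $2bc$ at the first state and zero at the second. Hence $\epsilon_{\rm approx}\le4qb^2c^2=\epsilon$.

By the fact above, the expected gap is at least

$$
\frac q{1-\gamma}\Big(b-\frac b4-\lambda\log N\Big)=\frac{2q\lambda\log N}{1-\gamma}=\frac{d\epsilon}{128(1-\gamma)\lambda\log^2N}.
$$

*Part (b).* Include $4^d$ actions with each of the features $\pm\mathbf e_j$. For each $v\in\{\pm1\}^d$, include one candidate action with feature $v/(d-\frac12)$. One hidden candidate $v^*$ pays $1$, and all other actions pay $0$.

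As $k\to\infty$, the policy $\pi_{kv^*}$ concentrates on $v^*$. So $\sup_\theta V_\lambda^{\pi_\theta}(\mu)\ge1/(1-\gamma)$, and the bound on the gap follows from the fact above with $N=2^d$.

It remains to bound the on-policy error. Here $\bar L(w,\theta)$ is the variance of $w^\top\phi-r$ under $\pi_\theta$. By symmetry, take $v^*=\mathbf 1$. Let $M=\|\theta\|_\infty$, and let $z=\sum_j\theta_j/(d-\frac12)$ be the logit of $v^*$.

If $z\le M+d\log2$, then $\pi_\theta(v^*)\le e^{z}/(4^de^M)\le2^{-d}$. Hence $\bar L(0,\theta)\le2^{-d}$.

Otherwise, every coordinate satisfies $\theta_j\ge(d-\frac12)z-(d-1)M\ge(d-\frac12)d\log2$. Each other candidate, and each group of actions with feature $-\mathbf e_j$, then has probability at most $4^{-d}$. Take $w=(2d-1)\mathbf 1$. The function $w^\top\phi-r$ equals $2d-1$ on all remaining actions, and it is always within $4d$ of this value. Hence $\bar L(w,\theta)\le16d^2(2^d+d)4^{-d}\le32d^22^{-d}$. ∎

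## Appendix C. Proofs for Sample-Based Noisy NPG

We use two standard concentration inequalities.

- *Matrix Chernoff* [22]: Let $Z_i$ be independent $d\times d$ matrices with $0\preceq Z_i\preceq bI$ and $\sum_i\mathbb EZ_i=I$. For $u\in(0,1)$, we have $\sum_iZ_i\succeq(1-u)I$ with probability at least $1-de^{-u^2/(2b)}$.
- *Vector Bernstein* [20, Lemma 2]: Let $Y_1,\dots,Y_n$ be i.i.d. vectors with $\|Y_i\|_2\le M$, $\mathbb E\|Y_i\|_2^2\le\sigma^2$ and average $\bar Y$. With probability at least $1-\delta$,

$$
\|\bar Y-\mathbb EY_1\|_2\le\frac{2M\log(2/\delta)}n+\sqrt{\frac{2\sigma^2\log(2/\delta)}n}.
$$

*Proof of Theorem 4.1.* We first show that, given $\theta_t=\theta$, the pair (4.1) is accurate with probability at least $1-2\delta$. Let $\Lambda=G_\theta+\rho I$.

**Step 1: The Fisher matrix.** Apply the matrix Chernoff bound to $Z_i=n^{-1}\Lambda^{-1/2}(\psi_i\psi_i^\top+\rho I)\Lambda^{-1/2}$. Since $\rho\le1$, we may take $b=5/(n\rho)$. With probability at least $1-de^{-n\rho/160}\ge1-\delta$, we get $\Lambda_t\succeq\frac34\Lambda$. On this event, $\operatorname{tr}(\Lambda_t^{-1}G_\theta)\le4d/3$.

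**Step 2: The critic.** Let $Y_i=\Lambda^{-1/2}\psi_i(\widehat Q_i-w_\theta^\top\psi_i)$. Since $\widehat Q_i\in[0,\bar V]$, we have $\|Y_i\|_2\le6R^2/\sqrt\epsilon$ and $\mathbb E\|Y_i\|_2^2\le9R^2d$.

The recorded state-action pair has distribution $d^{\pi_\theta}\circ\pi_\theta$. Given this pair, $\widehat Q_i$ has mean $Q_\lambda^{\pi_\theta}-\mathsf{bias}$, where $0\le\mathsf{bias}\le\gamma^{K+1}\bar V\le\sqrt\epsilon/4$. The score is orthogonal to functions of the state, so

$$
\mathbb EY_i=-\Lambda^{-1/2}\,\mathbb E\big[\psi_\theta(\mathsf{err}_\theta+\mathsf{bias})\big].
$$

By the Cauchy–Schwarz inequality and $G_\theta\preceq\Lambda$, we get $\|\mathbb EY_i\|_2\le\frac54\sqrt\epsilon$. By the vector Bernstein bound, $\|\bar Y-\mathbb EY_1\|_2\le\frac14\sqrt\epsilon$ with probability at least $1-\delta$.

Finally, $\Lambda_t(w_t-w_\theta)=\Lambda^{1/2}\bar Y-\rho w_\theta$. When both events hold,

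$$
\|w_t-w_\theta\|_{\Lambda_t}\le\sqrt{4/3}\,\|\bar Y\|_2+\sqrt\rho\,R\le(\sqrt3+1)\sqrt\epsilon\le\sqrt{8\epsilon}.
$$

**Step 3: Coupling.** Consider a modified process that replaces any inaccurate pair by the exact ridge pair of Lemma 3.4. Theorem 3.7 applies to this process. It agrees with the algorithm for $2T$ iterations with probability at least $1-4T\delta$. Since $0\le\Delta\le\bar V$, the first claim follows.

For the second claim, take

$$
\epsilon=\max\Big\{\epsilon_{\rm approx},\ \tilde\Theta\Big(\frac{(1-\gamma)\lambda\nu}{\kappa d}\Big)\Big\},\qquad T=\tilde\Theta\Big(\frac1{\eta\lambda}\Big),\qquad \delta=\frac\nu{12T\bar V}.
$$

Then $T=\tilde O(R(R+\kappa\lambda)/\lambda^2)$ and $n=\tilde O(\kappa d^2R^2/((1-\gamma)\lambda\nu))$. The algorithm uses $2Tn$ episodes, which is the stated bound. ∎

## References

[1] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, *On the theory of policy gradient methods: Optimality, approximation, and distribution shift*, J. Mach. Learn. Res., 22 (2021).

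[2] S. Agrawal and N. Goyal, *Thompson sampling for contextual bandits with linear payoffs*, ICML, 2013.

[3] C. Alfano and P. Rebeschini, *Linear convergence for natural policy gradient with log-linear policy parametrization*, arXiv:2209.15382, 2022.

[4] *Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization*, arXiv:2612.38297, 2026.

[5] S. Cayci, N. He, and R. Srikant, *Convergence of entropy-regularized natural policy gradient with linear function approximation*, SIAM J. Optim., 34 (2024), pp. 2729–2755.

[6] Z. Chen, D. Šiška, and Ł. Szpruch, *Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs*, arXiv:2605.24939, 2026.

[7] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, *Is a good representation sufficient for sample efficient reinforcement learning?*, ICLR, 2020.

[8] I. Fatkhullin, A. Barakat, A. Kireeva, and N. He, *Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies*, ICML, 2023.

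[9] M. Girolami and B. Calderhead, *Riemann manifold Langevin and Hamiltonian Monte Carlo methods*, J. R. Stat. Soc. Ser. B, 73 (2011).

[10] Y. Hu, Z. Ji, and M. Telgarsky, *Actor-critic is implicitly biased towards high entropy optimal policies*, ICLR, 2022.

[11] S. M. Kakade, *A natural policy gradient*, NeurIPS, 2001.

[12] T. Lattimore, C. Szepesvári, and G. Weisz, *Learning with good feature representations in bandits and in RL with a generative model*, ICML, 2020.

[13] Y. Li and G. Lan, *Policy mirror descent inherently explores action space*, arXiv:2303.04386, 2023.

[14] M. Q. Lin, R. Asad, K. Tan, H. Ishfaq, C. Szepesvári, and S. Vaswani, *Optimistic actor-critic with parametric policies for linear Markov decision processes*, arXiv:2603.28595, 2026.

[15] Q. Liu, G. Weisz, A. György, C. Jin, and C. Szepesvári, *Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL*, NeurIPS, 2023.

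[16] Y. Liu, K. Zhang, T. Başar, and W. Yin, *An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods*, NeurIPS, 2020.

[17] I. Mironov, *Rényi differential privacy*, IEEE Computer Security Foundations Symposium, 2017.

[18] I. Osband, B. Van Roy, and Z. Wen, *Generalization and exploration via randomized value functions*, ICML, 2016.

[19] M. Plappert et al., *Parameter space noise for exploration*, ICLR, 2018.

[20] S. Smale and D.-X. Zhou, *Learning theory estimates via integral operators and their approximations*, Constr. Approx., 26 (2007).

[21] V. Tkachuk, G. Weisz, and C. Szepesvári, *Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability*, NeurIPS, 2024.

[22] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[23] F.-Y. Wang, *Logarithmic Sobolev inequalities on noncompact Riemannian manifolds*, Probab. Theory Related Fields, 109 (1997).

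[24] R. Yuan, S. S. Du, R. M. Gower, A. Lazaric, and L. Xiao, *Linear convergence of natural policy gradient methods with log-linear policies*, ICLR, 2023.

[25] G. Zhang, S. Sun, D. Duvenaud, and R. Grosse, *Noisy natural gradient as variational inference*, ICML, 2018.
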